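# Sample-Optimal Decentralized Policy Optimization with Polylogarithmic Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Networked agents often have to improve a joint policy while keeping their actions, policies and raw rewards local. For this problem, Chen, Zhou, Chen and Zou gave an actor-critic (AC) algorithm that finds an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-2}\ln\epsilon^{-1})$ samples, and a natural AC (NAC) algorithm that finds an $\epsilon$-optimal policy with $\mathcal O(\epsilon^{-3}\ln\epsilon^{-1})$ samples. Both use $\mathcal O(\epsilon^{-1}\ln\epsilon^{-1})$ communication rounds, and both guarantees stop at the approximation error of the critic. We improve both results and remove that error. For stationarity, we need $\mathcal O(\epsilon^{-3/2})$ samples and $\mathcal O(\epsilon^{-1})$ rounds. For global optimality, under a weaker form of their assumptions, we need an optimal $\mathcal O(\epsilon^{-2})$ samples and only $\mathcal O(\ln\epsilon^{-1})$ rounds, with $\mathcal O(\ln\epsilon^{-1})$ scalars transmitted in total. Under gradient domination alone, $\widetilde{\mathcal O}(\epsilon^{-2})$ samples and $\mathcal O(\ln^3\epsilon^{-1})$ rounds suffice. The main tool is a bound showing that, for every smooth policy class, the curvature of the return shrinks with the advantage function and with the optimality gap.

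## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), several agents act in one environment and try to maximize the average of their returns. In the fully decentralized version [1], there is no coordinator and each agent talks only to its neighbors. An algorithm is judged by the samples it uses, the communication it needs, and the local information it exposes.

Chen et al. [2] gave finite-time guarantees for algorithms that exchange neither actions nor policies, and that exchange rewards only after adding noise. Their AC algorithm reaches $\mathbb E\|\nabla J\|^2\le\epsilon$ with $\widetilde{\mathcal O}(\epsilon^{-2})$ samples. A single agent can do this with $\mathcal O(\epsilon^{-3/2})$ samples by variance reduction [3, 4]. However, the corrections in those methods involve the likelihood ratio or the score of the *joint* action, which no agent knows. This leads to the first question.

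- *Q1: Can decentralized agents reach the $\epsilon^{-3/2}$ rate without exchanging actions, scores or likelihood ratios?*

For global optimality, the NAC algorithm of [2] uses $\widetilde{\mathcal O}(\epsilon^{-3})$ samples. Centralized methods for general smooth policies have since reached $\widetilde{\mathcal O}(\epsilon^{-2})$ [5, 6]. These methods, and even second-order ones [7], make polynomially many policy updates, and in a network every update costs communication. There is also a problem with the assumptions. When the usual conditions for global convergence hold at every parameter, the initial policy already meets the guarantee [8]. This leads to the second question.

- *Q2: Can the optimal sample complexity be reached with polylogarithmic communication, under assumptions that leave something to learn?*

We answer both questions affirmatively.

**Table 1.** Orders in $\epsilon$ for reaching $\mathbb E\|\nabla J\|^2\le\epsilon$ (stationary) or $J^*-\mathbb EJ\le\epsilon$ (optimal). For centralized methods, "rounds" counts policy updates. The assumptions differ between rows.

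| Goal | Work | Setting | Samples | Rounds | Critic error |
|---|---|---|---|---|---|
| Stationary | [3, 4] | centralized | $\epsilon^{-3/2}$ | $\epsilon^{-1}$ | no |
| | [2], Theorem 1 | decentralized | $\epsilon^{-2}\ln\epsilon^{-1}$ | $\epsilon^{-1}\ln\epsilon^{-1}$ | yes |
| | **Theorem 1** | decentralized | $\epsilon^{-3/2}$ | $\epsilon^{-1}$ | no |
| Optimal | [7] | centralized | $\epsilon^{-5/2}$, up to logs | $\epsilon^{-1/2}$ | no |
| | [6] | centralized | $\epsilon^{-2}$ | $\epsilon^{-1}$ | no |
| | [9] | server, common policy | $\epsilon^{-2}$ | $\epsilon^{-1}$ | no |
| | [2], Theorem 2 | decentralized | $\epsilon^{-3}\ln\epsilon^{-1}$ | $\epsilon^{-1}\ln\epsilon^{-1}$ | yes |
| | **Theorem 2(a)** | decentralized | $\epsilon^{-2}$ | $\ln\epsilon^{-1}$ | no |
| | **Theorem 2(b)** | decentralized | $\epsilon^{-2}\ln^4\epsilon^{-1}$ | $\ln^3\epsilon^{-1}$ | no |

### 1.1 Our Contributions

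Neither of our algorithms learns a critic. Value functions appear only in the analysis, so no feature or ergodicity assumption is needed. The improvements come from four ingredients.

- *Probe cycles.* The agents estimate the change of the policy gradient by exaggerating the policy change at one random decision. They exchange only noisy rewards and one squared norm each per iteration.
- *A self-bounding curvature estimate.* We bound the Taylor remainder of $J$ by an on-policy $L^p$ norm of the Bellman residual of an arbitrary function, with $p$ as close to $1$ as desired. As a result, the step length needs to shrink at most polylogarithmically with $\epsilon$.
- *Localized assumptions.* We impose the global convergence conditions only on policies that are at least as good as the initial one and are not yet near-optimal.
- *Short messages.* Long steps allow finite differences with a large radius. The agents can then exchange batch averages of rewards in place of individual rewards.

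To our knowledge, a polylogarithmic number of policy gradient updates for general smooth policies under these conditions is new even for a single agent. The exponent $3/2$ in Theorem 1 is known in the centralized case. What is new there is attaining it with local actions and policies.

### 1.2 Related Work

**Decentralized policy optimization.** The decentralized AC analyses in [10, 11] also give $\widetilde{\mathcal O}(\epsilon^{-2})$ samples for stationarity. The variance-reduced methods in [12–14] reach $\epsilon^{-3/2}$, but they exchange policy parameters and assume that importance weights have bounded variance. Xiong and Singh [15] find Nash equilibria of tabular games in $\mathcal O(\epsilon^{-3/4})$ rounds, using a shared data buffer. Logarithmic communication is known for value-based federated learning with linear structure [16].

**Global convergence with general policies.** Weak gradient domination is a standard route to global guarantees [5, 7, 17], and minimax optimality under it is studied in [18]. Linear rates are known for log-linear policies [19], and for mirror descent with a regression oracle [20]. Naskar et al. [8] obtain $\mathcal O(\epsilon^{-2}\ln^2\epsilon^{-1})$ samples under different, exploratory conditions, which our results do not cover.

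**Non-uniform smoothness.** Normalized steps are known to help when the curvature is controlled by the gradient [21]. The closest precedents of Theorem 2 are the linear rates for softmax policy gradient obtained from non-uniform smoothness [22–24]. For log-linear policies in one-step problems, [25] bounds the Hessian by the reward variance. The classical policy improvement bounds [26, 27] have remainders proportional to a *supremum* of advantages. Our estimate holds for any smooth policy class, and its on-policy norm is what allows a comparison with the optimality gap.

**Borrowed tools.** The model and the reward noise come from [2]. We also use the likelihood-ratio gradient [28], the STORM recursion [29], finite-time consensus [30], the reward shaping identity [26, 31] and Kiefer–Wolfowitz differences. Writing a change of measure as a scaled difference of two probability measures is Pflug's weak derivative idea, which was applied to policy gradients in [32].

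## 2 Review of Multi-Agent RL

There are $M$ agents, and all of them observe the state $s$. Agent $m$ draws its action from a positive density $\pi^{(m)}_{\omega}(\cdot|s)$ that depends only on its own block $\omega^{(m)}$ of $\omega\in\mathbb R^d$. The joint policy is $\pi_\omega=\prod_m\pi_\omega^{(m)}$, and its score is $\psi_\omega=\nabla_\omega\ln\pi_\omega$. Block $m$ of the score is known to agent $m$.

Let $\mathcal P$ be the transition kernel, $\xi$ the initial distribution, $\gamma\in(0,1)$ the discount factor, and $H=1/(1-\gamma)$. Agent $m$ receives the reward $R^{(m)}(s,a,s')$ with $s'\sim\mathcal P(\cdot|s,a)$. Let $r(s,a)$ be the expectation of $\frac1M\sum_mR^{(m)}$. The objective is
$$J(\pi)=\mathbb E_{\nu_\pi}[r],\qquad \nu_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi\big((s_t,a_t)\in\cdot\mid s_0\sim\xi\big).$$
For $\pi_\omega$ we write $J(\omega)$ and $\nu_\omega$. Its usual unnormalized value functions are $V_\omega$ and $Q_\omega$, and $A_\omega=Q_\omega-V_\omega$.

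**Sampling.** As in the actor step of [2], the agents follow one trajectory of the kernel $\mathcal P_\xi=\gamma\mathcal P+(1-\gamma)\xi$. After each step, the state is thus reset to $\xi$ with probability $1-\gamma$. One step is one sample, and the sample complexity is the expected number of samples.

A *cycle* is the segment $\tau=(s_0,a_0,\dots,s_{n-1},a_{n-1})$ between two resets. Algorithm 1 and Option I of Algorithm 2 assume that the agents see when a reset occurs. Option II does not need this.

**Communication.** In one round, every agent averages a vector with its neighbors, using a matrix $W$. Rewards enter messages only in the noisy form $\widetilde R^{(m)}=R^{(m)}(1+e^{(m)})$, with fresh independent $e^{(m)}\sim\mathcal N(0,\sigma_m^2)$. This is the masking used in [2], and we claim no formal privacy guarantee for it.

After $M-1$ rounds, each agent can recover the exact network average as a linear combination of its own iterates (Lemma D.1). The coefficients depend only on $W$ and are computed once. We call this operation an *aggregation*. On an undirected graph, a spanning tree does the same job in at most twice the diameter. Exact averaging saves one logarithmic factor over the approximate averaging in [2], and it plays no part in the polynomial improvements.

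## 3 Variance-Reduced Decentralized Policy Gradient

Let $G$ be the bound on the score defined in Section 4, and let $B=GH$.

**1. Gradient estimation from one reward per cycle.** For a cycle $\tau$, let $Y$ be the network average of the noisy rewards of its last step. Define
$$X_\omega=Y\,\Psi_\omega(\tau),\qquad \Psi_\omega(\tau)=\sum_{i<n}\psi_\omega(a_i|s_i).\tag{1}$$
If the cycle is played under $\pi_\omega$, then $\mathbb EX_\omega=\nabla J(\omega)$. Once $Y$ is aggregated, each agent can compute its own block of $X_\omega$.

**2. Gradient differences from probe cycles.** Let $0<\ell=\|\omega'-\omega\|\le1/G$. Agent $j$ can locally form the two policies
$$\pi^{(j)}_\pm=\pi^{(j)}_\omega\pm\frac{\pi^{(j)}_{\omega'}-\pi^{(j)}_\omega}{2G\ell}.$$
Call the decision of agent $j$ at step $i$ of a cycle the *slot* $(i,j)$, and order the slots lexicographically. Using common random numbers fixed in advance, the agents independently draw

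- a step $i\ge0$, with probability $p_i=\frac{H}{(H+i)(H+i+1)}$;
- a uniform agent $j$;
- a uniform sign $\iota\in\{+1,-1\}$.

In the *probe cycle*, the slots before $(i,j)$ use $\omega'$, the slot $(i,j)$ uses $\pi_\iota^{(j)}$, and the later slots use $\omega$. From an ordinary cycle under $\pi_{\omega'}$ and an independent probe cycle of length $n$, define
$$\Gamma=\big(X_{\omega'}-X_\omega\big)_{\text{ordinary}}+\frac{2MG\ell\,\iota\,\mathbf 1\{i<n\}}{p_i}\big(X_\omega\big)_{\text{probe}}.\tag{2}$$
If $\ell=0$, set $\Gamma=0$. Lemma D.4 shows that $\Gamma$ has mean $\nabla J(\omega')-\nabla J(\omega)$ and variance $\mathcal O(\ell^2)$. Every agent can compute the weight in (2) without knowing any action.

> **Algorithm 1: Variance-Reduced Decentralized Policy Gradient**
>
> **Initialize:** $\omega_0$. Let $\Pi$ be the projection onto $\{v:\|v\|\le B\}$.
>
> **For** $t=0,\dots,T-1$:
>
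> 1. Play $N$ cycles under $\pi_{\omega_t}$. If $t\ge1$, also play $N$ probe cycles for $(\omega,\omega')=(\omega_{t-1},\omega_t)$.
> 2. Aggregate the last noisy reward of each cycle. Each agent forms its blocks of the batch means $\overline X_t$ of $X_{\omega_t}$ (over the ordinary cycles) and $\overline\Gamma_t$ of (2).
> 3. Set $v_0=\Pi(\overline X_0)$, and for $t\ge1$ set $v_t=\Pi\big[(1-\frac1N)(v_{t-1}+\overline\Gamma_t)+\frac1N\overline X_t\big]$. This takes one aggregation of squared block norms, which also gives every agent $\|v_t\|$.
> 4. Update $\omega_{t+1}^{(m)}=\omega_t^{(m)}+\alpha v_t^{(m)}$.
>
> **Output:** $\omega_{\widetilde T}$, with $\widetilde T$ uniform on $\{0,\dots,T-1\}$.

## 4 Finite-Time Analysis of Variance-Reduced Policy Gradient

The following conditions are contained in Assumptions 2, 3 and 5 of [2], with rewards rescaled to $[0,1]$.

**Assumption 1.** For all $\omega,\omega',s,a$, we have $\|\psi_\omega(a|s)\|\le C_\psi$ and $\|\psi_{\omega'}(a|s)-\psi_\omega(a|s)\|\le L_\psi\|\omega'-\omega\|$.

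**Assumption 2.** All local rewards lie in $[0,1]$.

**Assumption 3.** $W$ is doubly stochastic, with second largest singular value $\sigma_W<1$.

Set $G=\max(C_\psi,\sqrt{L_\psi})$ and $C_R^2=1+M^{-2}\sum_m\sigma_m^2$.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 with $\alpha=1/(216MC_RB^2)$ satisfies*
$$\mathbb E\|\nabla J(\omega_{\widetilde T})\|^2\le\frac{434MC_R^2B^2}{T}+\frac{4C_R^2B^2}{N^2}.$$
*For every $\epsilon\in(0,1)$, the choices $T=\lceil868MC_R^2B^2/\epsilon\rceil$ and $N=\lceil3C_RB/\sqrt\epsilon\rceil$ make this at most $\epsilon$. The algorithm then uses at most $2TNH=\mathcal O(\epsilon^{-3/2})$ samples and $2T(M-1)=\mathcal O(\epsilon^{-1})$ rounds.*

The batch size enters as $N^{-2}$, whereas it enters Theorem 1 of [2] as $N^{-1}$. That theorem also requires $\epsilon\ge128C_\psi^2\zeta^{\text{critic}}_{\text{approx}}$, where $\zeta^{\text{critic}}_{\text{approx}}$ is the approximation error of its linear critic. Here $\epsilon$ can be arbitrarily small.

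## 5 Decentralized Normalized Policy Gradient

For global optimality we take gradient steps of a fixed length, and no Fisher matrix is estimated or inverted. The algorithm runs in stages, each of which halves a bound on the optimality gap. A stage ends with a comparison that favors its starting point. With high probability, this keeps the next stage in the region where our assumptions hold.

To *evaluate* $\omega$ with $N$ samples, the agents follow $\pi_\omega$ for $N$ steps from the current state. Each agent averages its own noisy rewards, and the network average of these numbers is denoted $\widehat J(\omega)$. An evaluation aggregates one scalar, however large $N$ is.

Let $b_1,\dots,b_d$ be an orthonormal basis of $\mathbb R^d$ in which each vector lies in the block of one agent. Only that agent needs to know the vector. The parameters $\mu$ and $L$ below are specified in Theorem 2.

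> **Algorithm 2: Decentralized Normalized Policy Gradient**
>
> **Initialize:** $y_K=\omega_0$, where $K=\lceil\log_2\epsilon^{-1}\rceil$. Set $T=\lceil48L/\mu\rceil$ and $\rho=1/(8L\sqrt d)$.
>
> **For** stages $k=K-1,\dots,0$:
>
> 1. Set $x_0=y_{k+1}$, $\epsilon_k=2^k\epsilon$ and $N_k=12800(T+1)C_R^2(3/4)^k\epsilon^{-2}$.
> 2. For $t=0,\dots,T-1$, compute $\widehat g_t$ by one of the options below, and set $x_{t+1}=x_t+\widehat g_t/(4L\|\widehat g_t\|)$, with $0/0=0$.
>    - *Option I.* Average $X_{x_t}$ over $\lceil2B^2N_k/\mu^2\rceil$ cycles under $\pi_{x_t}$.
>    - *Option II.* Set $\widehat g_t=\rho^{-1}\sum_j\big[\widehat J(x_t+\rho b_j)-\widehat J(x_t)\big]b_j$, with $\lceil768HL^2d^2N_k/\mu^2\rceil$ samples per evaluation.
> 3. Evaluate each of $x_0,\dots,x_T$ with $\lceil3HN_k\rceil$ new samples.
> 4. Let $y_k$ be the first $x_t$ that maximizes $\widehat J(x_t)+\frac{\epsilon_k}{8}\mathbf 1\{t=0\}$.
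>
> **Output:** $y_0$.

Option I uses two aggregations per update, one for the rewards and one for the norm. Option II uses one aggregation of $d+1$ scalars. Step 3 uses one aggregation of $T+1$ scalars.

## 6 Finite-Time Analysis of Normalized Policy Gradient

Fix a stationary comparison policy $\pi^*$. Let $J^*=J(\pi^*)$ and $\Delta(\omega)=J^*-J(\omega)$, and define
$$\Omega_\epsilon=\{\omega:\ J(\omega)\ge J(\omega_0),\ \Delta(\omega)>\epsilon/2\}.$$
Let $F(\omega)=\mathbb E_{\nu_\omega}[\psi_\omega\psi_\omega^\top]$ be the Fisher matrix. We need only one of the next two assumptions.

**Assumption 4.** There are $\lambda_F>0$, $C_*\ge1$ and $\zeta\ge0$ with $\epsilon\ge2C_*\sqrt\zeta$ such that, for all $\omega\in\Omega_\epsilon$,
$$F(\omega)\succeq\lambda_FI,\qquad \mathbb E_{\nu_\omega}\Big[\Big(\frac{d\nu_{\pi^*}}{d\nu_\omega}\Big)^2\Big]\le C_*^2,\qquad \min_h\mathbb E_{\nu_\omega}\big[(\psi_\omega^\top h-A_\omega)^2\big]\le\zeta.$$

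**Assumption 5.** The policy $\pi^*$ is optimal from every state, and there is $\mu>0$ such that $\|\nabla J(\omega)\|\ge\mu\Delta(\omega)$ for all $\omega\in\Omega_\epsilon$.

The hypotheses of Theorem 2 of [2] imply Assumption 4, with $\pi^*$ the best policy in the class and $\zeta=\zeta^{\text{actor}}_{\text{approx}}$. Assumption 5 is weak gradient domination. Its relaxed form $\epsilon'+\|\nabla J\|\ge2\mu\Delta$, used in [5, 17], implies it whenever $\pi^*$ is optimal and $\epsilon\ge2\epsilon'/\mu$.

The restriction to $\Omega_\epsilon$ matters. By [8, Theorem 3.5], an inequality $\Delta\le\epsilon'+C\|\nabla J\|$ on all of $\mathbb R^d$ forces $\Delta\le\epsilon'$ everywhere. That argument examines near-minimizers of $J$, and our assumptions say nothing about policies worse than $\pi_{\omega_0}$. Section 7 shows that both assumptions admit nontrivial problems.

**Theorem 2.** *Let Assumptions 1–3 hold and let $\epsilon\in(0,1)$. In each case below, Algorithm 2 with either option satisfies*
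$$J^*-\mathbb E[J(y_0)]\le\epsilon.$$

*(a) Under Assumption 4, take $\mu=\sqrt{\lambda_F}/C_*^2$ and $L=8B+52B^2C_*/\sqrt{\lambda_F}$. Both options use $\mathcal O(\epsilon^{-2})$ samples and $\mathcal O(\ln\epsilon^{-1})$ rounds. With Option II, each link carries $\mathcal O(\ln\epsilon^{-1})$ scalars in total.*

*(b) Under Assumption 5, take $L=4qB+36q^2B^2/\mu$, where $q=2+\ln(H/\epsilon)$. Both options use $\mathcal O(\ln^3\epsilon^{-1})$ rounds. Option I uses $\mathcal O(\epsilon^{-2}\ln^4\epsilon^{-1})$ samples. Option II uses $\mathcal O(d^3\epsilon^{-2}\ln^8\epsilon^{-1})$ samples, and each link carries $\mathcal O(d\ln^3\epsilon^{-1})$ scalars in total.*

*The hidden factors are polynomial in $M,H,G,C_R$, and in $C_*,\lambda_F^{-1}$ for (a) or $\mu^{-1}$ for (b).*

Part (a) reduces the number of rounds in [2] exponentially, and it reduces the samples by a factor of $\epsilon^{-1}\ln\epsilon^{-1}$. The gain in traffic is larger still. The NAC algorithm of [2] averages every noisy reward in its actor batches, which puts order $\epsilon^{-3}\ln\epsilon^{-1}$ scalars on each link.

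The proof rests on two observations.

- With a uniform smoothness constant, a gradient step gains about $\|\nabla J\|^2\gtrsim\Delta^2$, which leads to $1/\epsilon$ updates. Lemmas D.3 and D.5 show that the curvature on $\Omega_\epsilon$ is only of order $L\|\nabla J\|$. A step of length $1/(4L)$ therefore gains a fraction of order $\mu/L$ of the gap itself.
- Stage $k$ needs accuracy $2^k\epsilon$, and we allow it to fail with probability of order $3^{-k}$. The sample costs and the expected losses from failures then both form geometric series. This is why no logarithm appears in the sample bound of part (a).

## 7 Examples

The first example is a family of fixed problems on which Theorem 2(b) applies for all $\epsilon$, with the same $\mu$. Both propositions are proved in Appendix E.

**Proposition 1.** *Consider a finite MDP with $\xi_{\min}=\min_s\xi(s)>0$ and a unique optimal joint action $a^*(s)$ in each state. Let $c_{\min}$ be the minimum of $V^*(s)-Q^*(s,a)$ over all $s$ and $a\ne a^*(s)$. Suppose that each agent uses a tabular softmax policy and that $\Delta(\omega_0)\le\xi_{\min}c_{\min}/(2H)$. Then Assumption 5 holds for every $\epsilon$, with $\mu=1/(2\sqrt{M|\mathcal S|})$.*

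The second example shows that the exponent of the sample complexity in Theorem 2 cannot be improved. It is a standard two-point argument (compare [18]), which we include to cover our exact assumptions.

**Proposition 2.** *For each $\epsilon\le1/16$ there are two problems that satisfy Assumptions 1–5 with $G=1$, $\lambda_F=15/256$, $C_*^2=2$, $\zeta=0$ and $\mu=1/2$, and that have the following property. Any algorithm whose output has $\mathbb E\Delta\le\epsilon$ on both problems uses at least $1/(500\epsilon^2)$ samples in expectation, even if it is centralized.*

## 8 Conclusion

Agents that keep their actions and policies local can match the best known centralized sample complexity for stationarity. Under the usual global convergence conditions, suitably localized, they can reach the optimal sample exponent with polylogarithmic communication. Our algorithms need bounds on the problem constants, and we have not optimized the dependence on $H$, $M$ or $d$. We prove no lower bound on rounds. In particular, we leave open whether the $\mathcal O(\epsilon^{-1})$ rounds of Theorem 1 can be reduced.

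# Appendix

## A Notations

**Norms.** $\|\cdot\|$ is the Euclidean norm, and $\|f\|_{p,\omega}=(\mathbb E_{\nu_\omega}|f|^p)^{1/p}$. For a random vector, $\mathrm{Var}(X)=\mathbb E\|X-\mathbb EX\|^2$.

**Cycles.** $\mathbb E_\omega$ is the expectation over a cycle played under $\pi_\omega$, together with its rewards and noise. The length of a cycle satisfies $\mathbb P(n=k)=(1-\gamma)\gamma^{k-1}$ whichever policies are played, since the resets are decided by independent coins. For ordinary and probe cycles alike,
$$\mathbb E[Y\mid\tau]=r(s_{n-1},a_{n-1}),\qquad\mathbb E[Y^2\mid\tau]\le C_R^2.\tag{3}$$

**Bellman residual.** For a bounded measurable function $V$ on the states, let
$$\delta_V(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim\mathcal P(\cdot|s,a)}V(s')-V(s).$$
The state marginal of $\nu_\pi$ is stationary for $\mathcal P_\xi$ under $\pi$. Hence every stationary policy satisfies
$$J(\pi)=(1-\gamma)\mathbb E_\xi V+\mathbb E_{\nu_\pi}\delta_V.\tag{4}$$

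**Constants.** Besides $H$, $G$, $B$ and $C_R$, we use $S^2=2C_R^2B^2$ and $\Lambda=27MC_RB^2$.

## B Proof of Theorem 1

Note that $\alpha=1/(8\Lambda)$. Every step has length at most $\alpha B\le1/(216B)$, so Lemma D.3 with $q=2$ and Lemma D.4 apply to it. Define
$$z_t=v_t-\nabla J(\omega_t),\qquad\mathcal E=\sum_{t<T}\mathbb E\|z_t\|^2,\qquad\mathcal V=\sum_{t<T}\mathbb E\|v_t\|^2.$$

Since $\|\nabla J\|\le B$ by Lemma D.4, the projection does not increase the error. For $t\ge1$, the error before projection is
$$\Big(1-\frac1N\Big)z_{t-1}+\Big(1-\frac1N\Big)\big[\overline\Gamma_t-\nabla J(\omega_t)+\nabla J(\omega_{t-1})\big]+\frac1N\big[\overline X_t-\nabla J(\omega_t)\big].$$
Given the past, each bracket is an average of $N$ independent centered terms. Lemma D.4 therefore gives $\mathbb E\|z_0\|^2\le S^2/N$ and
$$\mathbb E\|z_t\|^2\le\Big(1-\frac1N\Big)\mathbb E\|z_{t-1}\|^2+\frac{2\Lambda^2\alpha^2}{N}\mathbb E\|v_{t-1}\|^2+\frac{2S^2}{N^3}.$$
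Summing over $t$, rearranging and multiplying by $N$, we obtain
$$\mathcal E\le S^2+\frac{\mathcal V}{32}+\frac{2TS^2}{N^2}.\tag{5}$$

Next,
$$\begin{aligned}J(\omega_{t+1})-J(\omega_t)&\overset{(i)}\ge\alpha\nabla J(\omega_t)^\top v_t-52B^2\alpha^2\|v_t\|^2\\&\overset{(ii)}\ge\frac\alpha2\Big(\|\nabla J(\omega_t)\|^2+\frac12\|v_t\|^2-\|z_t\|^2\Big),\end{aligned}$$
where (i) is Lemma D.3 with $V=0$ and $q=2$, and (ii) uses $52B^2\alpha\le1/4$ and $2x^\top y=\|x\|^2+\|y\|^2-\|x-y\|^2$. Summing over $t$, and using $0\le J\le1$ and (5), gives
$$\sum_{t<T}\mathbb E\|\nabla J(\omega_t)\|^2\le\frac2\alpha-\frac{\mathcal V}2+\mathcal E\le16\Lambda+S^2+\frac{2TS^2}{N^2}.$$
Since $16\Lambda+S^2\le434MC_R^2B^2$, dividing by $T$ proves the bound. Each iteration uses two aggregations and at most $2N$ cycles of mean length $H$, which gives the complexities. ∎

## C Proof of Theorem 2

By Lemma D.5, in both cases every $\omega\in\Omega_\epsilon$ and every $u$ with $\|u\|\le1/L$ satisfy
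$$\|\nabla J(\omega)\|\ge\mu\Delta(\omega),\qquad|J(\omega+u)-J(\omega)-\nabla J(\omega)^\top u|\le L\|\nabla J(\omega)\|\,\|u\|^2.\tag{6}$$
Define
$$\theta_k=\frac{\epsilon_k}{16},\qquad\beta_k=\frac{3^{-k}}{25},\qquad\eta_k^2=\frac{C_R^2}{N_k}=\frac{\theta_k^2\beta_k}{2T+2}.$$

**Step 1: estimation errors.** Fix a stage $k$. Let $g_t=\nabla J(x_t)$ for Option I, and let $g_t=\rho^{-1}\sum_j[J(x_t+\rho b_j)-J(x_t)]b_j$ for Option II. Conditionally on the past, and wherever $x_t$ lies,
$$\mathbb E\|\widehat g_t-g_t\|^2\le\mu^2\eta_k^2.$$
For Option I this follows from Lemma D.4. For Option II, Lemma D.2 bounds the mean square error of each evaluation by $\mu^2\eta_k^2/(256L^2d^2)$. Forming $\widehat g_t$ multiplies this bound by at most $4d/\rho^2=256L^2d^2$.

By Lemma D.2 again, each evaluation in step 3 of the algorithm has mean square error at most $\eta_k^2$. Let $Z_k$ be the largest absolute error among these $T+1$ evaluations. Then
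$$\mathbb EZ_k^2\le(T+1)\eta_k^2=\theta_k^2\beta_k/2.\tag{7}$$
Call the stage *good* if $Z_k\le\theta_k$ and $\|\widehat g_t-g_t\|\le\mu\theta_k$ for all $t<T$. By Markov's inequality and a union bound, the stage is bad with probability at most $(2T+1)\eta_k^2/\theta_k^2\le\beta_k$.

**Step 2: the selection rule.** The rule gives $x_0$ a bonus of $2\theta_k$. Hence, whether or not the stage is good,
$$J(y_k)\ge J(y_{k+1})-2(Z_k-\theta_k)^+,\qquad J(y_k)\ge\max_{t\le T}J(x_t)-2\theta_k-2Z_k.\tag{8}$$

**Step 3: progress in a good stage.** Suppose that stage $k$ is good and that
$$J(y_{k+1})\ge J(\omega_0),\qquad\Delta(y_{k+1})\le2\epsilon_k.\tag{9}$$
Consider $t<T$ with $J(x_t)\ge J(\omega_0)$ and $\Delta(x_t)>\epsilon_k/2$. Then $x_t\in\Omega_\epsilon$, and (6) gives $\|\nabla J(x_t)\|>8\mu\theta_k$. For Option II, applying (6) with $u=\rho b_j$ for each $j$ also gives
$$\|g_t-\nabla J(x_t)\|\le\sqrt d\,L\rho\,\|\nabla J(x_t)\|=\tfrac18\|\nabla J(x_t)\|.$$
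With either option, we thus have $\|\widehat g_t-\nabla J(x_t)\|\le\frac14\|\nabla J(x_t)\|$. So $\widehat g_t\neq0$, and
$$\nabla J(x_t)^\top\frac{\widehat g_t}{\|\widehat g_t\|}\ge\|\nabla J(x_t)\|-2\|\widehat g_t-\nabla J(x_t)\|\ge\tfrac12\|\nabla J(x_t)\|.$$
Applying (6) to the step, which has length $1/(4L)$, yields
$$J(x_{t+1})-J(x_t)\ge\Big(\frac1{8L}-\frac1{16L}\Big)\|\nabla J(x_t)\|\ge\frac{\mu\epsilon_k}{32L}.$$

By induction, $J$ increases by at least this amount at every step until the gap first drops to $\epsilon_k/2$ or below. Since $T\mu\epsilon_k/(32L)\ge\frac32\epsilon_k$, this happens at some $t\le T$. Now (8) and $Z_k\le\theta_k$ give
$$J(y_k)\ge J(\omega_0),\qquad\Delta(y_k)\le\tfrac12\epsilon_k+4\theta_k=\tfrac34\epsilon_k.$$
In particular, (9) holds for the next stage. It holds for the first stage because $\Delta(\omega_0)\le1\le2\epsilon_{K-1}$.

**Step 4: the expected gap.** If all stages are good, then $\Delta(y_0)\le\frac34\epsilon$. Otherwise, let $k$ be the first bad stage to be executed. Then (9) holds at its start, and the first inequality in (8) bounds the loss in this stage and in every later one. In all cases,
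$$\Delta(y_0)\le\tfrac34\epsilon+\sum_k2\epsilon_k\mathbf 1\{\text{stage }k\text{ is bad}\}+\sum_k2(Z_k-\theta_k)^+.$$
The inequality $(Z-\theta)^+\le Z^2/(4\theta)$ and (7) give $2\,\mathbb E(Z_k-\theta_k)^+\le\epsilon_k\beta_k/64$. Therefore
$$\mathbb E\Delta(y_0)\le\frac34\epsilon+\Big(2+\frac1{64}\Big)\frac{\epsilon}{25}\sum_{k\ge0}\Big(\frac23\Big)^k<\epsilon.$$

**Step 5: complexities.** We have $\sum_kN_k\le51200(T+1)C_R^2\epsilon^{-2}$. Up to absolute constants, the sample complexity is therefore at most
$$HC_R^2\big(1+B^2/\mu^2\big)T^2\epsilon^{-2}\quad\text{(Option I)},\qquad HC_R^2\,d^3\,T^4\epsilon^{-2}\quad\text{(Option II)}.$$
These bounds absorb the rounding of batch sizes and, for Option I, the wait for a reset at the start of each stage. There are at most $K(2T+1)$ aggregations, each of $M-1$ rounds. Option II aggregates at most $K(T+1)(d+2)$ scalars in total.

In case (b), $T=\mathcal O(\ln^2\epsilon^{-1})$. In case (a), $T$ does not depend on $\epsilon$, and any $\omega\in\Omega_\epsilon$ gives $d\lambda_F\le\operatorname{tr}F(\omega)\le G^2$. So $d$ is absorbed in the constants of (a). (If $d\lambda_F>G^2$, then $\Omega_\epsilon$ is empty, so $\Delta(\omega_0)\le\epsilon/2$ and the agents simply return $\omega_0$.) This proves all the stated orders. ∎

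## D Supporting Lemmas

Assumptions 1–3 hold throughout this appendix. The first lemma is the finite-time consensus principle of [30].

**Lemma D.1.** *There is a polynomial $f$ of degree $M-1$, depending only on $W$, such that $f(W)=\frac1M\mathbf 1\mathbf 1^\top$.*

*Proof.* The matrix $W$ fixes $\mathbf 1$ and preserves $\mathbf 1^\perp$, on which it has norm $\sigma_W<1$. Let $\chi$ be the characteristic polynomial of its restriction to $\mathbf 1^\perp$. Then $\chi(1)\ne0$, and $\chi(W)$ vanishes on $\mathbf 1^\perp$ by the Cayley–Hamilton theorem. Take $f=\chi/\chi(1)$. ∎

**Lemma D.2.**

1. *Under $\pi_\omega$, the last pair $(s_{n-1},a_{n-1})$ of a cycle has law $\nu_\omega$.*
2. *$\mathbb En^k\le k!H^k$ for all integers $k\ge1$, and $\mathbb Ee^{n/(2H)}\le2$.*
3. *From any starting state, an evaluation with $N$ samples satisfies $\mathbb E(\widehat J(\omega)-J(\omega))^2\le3HC_R^2/N$.*

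*Proof.* Item 1 follows from the law of $n$ and the definition of $\nu_\omega$.

For item 2, the geometric law has $\mathbb E[n(n+1)\cdots(n+k-1)]=k!H^k$. For $0\le x<1/H$, it also has
$$\mathbb Ee^{xn}=\frac{1-\gamma}{e^{-x}-\gamma}\le\frac1{1-xH}.$$

For item 3, couple the chain to a stationary copy by using the same resets. This shows that after $k$ steps the state is within $\gamma^k$ of stationarity in total variation. Let $f_i$ be the noiseless average reward at step $i$ minus $J(\omega)$, so that $|f_i|\le1$. For $j>i$, conditioning on the history up to $f_i$ and $s_{i+1}$ gives $|\mathbb Ef_if_j|\le\gamma^{j-i-1}$. Hence
$$\mathbb E\Big(\frac1N\sum_if_i\Big)^2\le\frac{1+2H}N.$$
The noise is centered and independent of the trajectory, and it adds at most $(C_R^2-1)/N$. Finally, $C_R^2+2H\le3HC_R^2$. ∎

The next lemma is the curvature estimate. Its left side does not involve $V$, so $V$ can be chosen separately at each $\omega$.

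**Lemma D.3.** *Let $V$ be bounded, $q\ge2$ and $p=q/(q-1)$. For all $\omega$ and all $\|u\|\le1/(4qB)$,*
$$|J(\omega+u)-J(\omega)-\nabla J(\omega)^\top u|\le13\,q^2B^2\,\|\delta_V\|_{p,\omega}\,\|u\|^2.$$
*Moreover, $\nabla J(\omega)=\mathbb E_\omega X_\omega=\mathbb E_{\nu_\omega}[A_\omega\psi_\omega]$.*

*Proof.* For a fixed cycle and $x\in[0,1]$, consider the likelihood ratio
$$\varphi(x)=\prod_{i<n}\frac{\pi_{\omega+xu}(a_i|s_i)}{\pi_\omega(a_i|s_i)}.$$
Write $\delta=\delta_V(s_{n-1},a_{n-1})$. By (4) and item 1 of Lemma D.2,
$$J(\omega+u)-J(\omega)=\mathbb E_\omega\big[\delta\,(\varphi(1)-1)\big].\tag{10}$$

By Assumption 1, $\Psi_\omega$ has norm at most $Gn$ and is $G^2n$-Lipschitz in $\omega$. Since $\varphi'(x)=\varphi(x)\Psi_{\omega+xu}^\top u$, we have $\varphi\le e^{Gn\|u\|}$ on $[0,1]$. It follows that $\varphi'$ is Lipschitz on $[0,1]$, with constant at most $(G^2n^2+G^2n)e^{Gn\|u\|}\|u\|^2$. Setting $y=n/(qH)$, we obtain
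$$\begin{aligned}|\varphi(1)-1-\Psi_\omega^\top u|&\le G^2n^2e^{Gn\|u\|}\|u\|^2\\&\overset{(i)}\le q^2B^2y^2e^{y/4}\|u\|^2\overset{(ii)}\le9q^2B^2e^{y/2}\|u\|^2,\end{aligned}$$
where (i) uses $\|u\|\le1/(4qB)$, and (ii) uses $\max_{y\ge0}y^2e^{-y/4}=64/e^2<9$.

By item 2 of Lemma D.2, the $L^q$ norm of $e^{y/2}$ is $(\mathbb Ee^{n/(2H)})^{1/q}\le\sqrt2$. Applying Hölder's inequality in (10), and using $9\sqrt2<13$, gives
$$\big|J(\omega+u)-J(\omega)-\mathbb E_\omega[\delta\Psi_\omega]^\top u\big|\le13q^2B^2\|\delta_V\|_{p,\omega}\|u\|^2.$$
Hence $J$ is differentiable with $\nabla J(\omega)=\mathbb E_\omega[\delta\Psi_\omega]$, and the claimed bound holds.

Taking $V=0$ and using (3) gives $\nabla J(\omega)=\mathbb E_\omega X_\omega$. Taking $V=V_\omega$ gives $\delta_V=A_\omega$, which has mean zero over the last action. All scores except the last then drop out, and $\nabla J(\omega)=\mathbb E_{\nu_\omega}[A_\omega\psi_\omega]$. ∎

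We now turn to the two estimators of Algorithm 1.

**Lemma D.4.**

1. *$\|\nabla J(\omega)\|\le B$ and $\mathbb E_\omega\|X_\omega\|^2\le S^2$.*
2. *If $0<\ell=\|\omega'-\omega\|\le1/G$, then $\pi_\pm^{(j)}$ are policies, $\mathbb E\Gamma=\nabla J(\omega')-\nabla J(\omega)$, and $\mathrm{Var}(\Gamma)\le\Lambda^2\ell^2$.*

*Proof.* Item 1 follows from Lemma D.3, (3), $\|\Psi_\omega\|\le Gn$ and item 2 of Lemma D.2.

For item 2, we have $|\ln(\pi^{(j)}_{\omega'}/\pi^{(j)}_\omega)|\le G\ell\le1$, and so $|\pi^{(j)}_{\omega'}-\pi^{(j)}_\omega|\le2G\ell\,\pi^{(j)}_\omega$. Thus $\pi_\pm^{(j)}$ are nonnegative. They integrate to one, and
$$\pi^{(j)}_{\omega'}-\pi^{(j)}_\omega=G\ell\,\big(\pi^{(j)}_+-\pi^{(j)}_-\big).\tag{11}$$

Given $n$, the density of a cycle is a product of environment factors and one policy factor per slot. Change the policy factors from $\omega$ to $\omega'$ one slot at a time, in lexicographic order, and apply (11) to each difference. Writing $\mathbb E_{i,j,\iota}$ for the expectation over the probe cycle with these indices, we obtain
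$$\mathbb E_{\omega'}X_\omega-\mathbb E_\omega X_\omega=G\ell\sum_{i\ge0}\sum_{j=1}^M\sum_{\iota=\pm1}\iota\,\mathbb E_{i,j,\iota}\big[\mathbf 1\{i<n\}X_\omega\big].$$
The series converges absolutely because $\mathbb En^2<\infty$. The triple $(i,j,\iota)$ has probability $p_i/(2M)$, so the right side is the mean of the probe term in (2). The ordinary term has mean $\mathbb E_{\omega'}X_{\omega'}-\mathbb E_{\omega'}X_\omega$. The two means add up to $\nabla J(\omega')-\nabla J(\omega)$.

By (3), the second moment of the ordinary term is at most $C_R^2G^4\ell^2\,\mathbb En^2\le2C_R^2B^4\ell^2$. The second moment of the probe term is at most
$$\begin{aligned}4M^2C_R^2G^4\ell^2\,\mathbb E\Big[n^2\sum_{i<n}p_i^{-1}\Big]&\overset{(i)}\le4M^2C_R^2G^4\ell^2\,\frac{\mathbb E[n^3(H+n)^2]}H\\&\overset{(ii)}\le696M^2C_R^2B^4\ell^2,\end{aligned}$$
where (i) uses $p_i^{-1}\le(H+n)^2/H$ for $i<n$, and (ii) uses $\mathbb E[n^3(H+n)^2]\le(6+48+120)H^5$. The two terms are independent and $698<27^2$, which proves the variance bound. ∎

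The last lemma applies the curvature estimate with two different choices of $V$.

**Lemma D.5.** *Under Assumption 4 or 5, with $\mu$ and $L$ as in Theorem 2, the inequalities (6) hold for all $\omega\in\Omega_\epsilon$ and $\|u\|\le1/L$.*

*Proof.* Fix $\omega\in\Omega_\epsilon$, and write $\Delta=\Delta(\omega)$ and $g=\nabla J(\omega)$.

Suppose first that Assumption 4 holds, and let $\mathsf a=\|A_\omega\|_{2,\omega}$. Use (4) with $V=V_\omega$, the identity $\mathbb E_{\nu_\omega}A_\omega=0$ and the Cauchy–Schwarz inequality. They give
$$\Delta=\mathbb E_{\nu_\omega}\Big[\Big(\frac{d\nu_{\pi^*}}{d\nu_\omega}-1\Big)A_\omega\Big]\le\sqrt{C_*^2-1}\;\mathsf a.\tag{12}$$
Since $g=\mathbb E_{\nu_\omega}[A_\omega\psi_\omega]$, the least squares error in Assumption 4 equals $\mathsf a^2-g^\top F(\omega)^{-1}g$. Therefore
$$\mathsf a^2-\frac{\|g\|^2}{\lambda_F}\le\zeta\overset{(i)}\le\frac{\Delta^2}{C_*^2}\overset{(ii)}\le\Big(1-\frac1{C_*^2}\Big)\mathsf a^2,$$
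where (i) uses $\Delta>\epsilon/2\ge C_*\sqrt\zeta$, and (ii) uses (12). Rearranging gives $\mathsf a\le C_*\|g\|/\sqrt{\lambda_F}$. Together with (12), this yields $\Delta\le C_*^2\|g\|/\sqrt{\lambda_F}$, which is the first inequality in (6). The second follows from Lemma D.3 with $V=V_\omega$ and $q=2$, since $1/L\le1/(8B)$ and $52B^2\mathsf a\le L\|g\|$.

Suppose now that Assumption 5 holds. The first inequality in (6) is then assumed. Let $V=V^*$ be the optimal value function, so that $\delta_V=Q^*-V^*$ takes values in $[-H,0]$. Because $\delta_V$ has one sign, (4) gives $\mathbb E_{\nu_\omega}|\delta_V|=\Delta$. Hence
$$\|\delta_V\|_{p,\omega}\le(H^{p-1}\Delta)^{1/p}=\Delta\,(H/\Delta)^{1/q}\le e\Delta\le e\|g\|/\mu,$$
where we used $\ln(H/\Delta)\le\ln(2H/\epsilon)\le q$. Lemma D.3 now gives the second inequality, since $13e<36$ and $1/L\le1/(4qB)$. ∎

## E Proofs for the Examples

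**Proof of Proposition 1.** Let $J(\omega)\ge J(\omega_0)$ and $c=V^*-Q^*$. Since $\Delta(\omega)=(1-\gamma)\mathbb E_\xi[V^*-V_\omega]$, every state satisfies
$$0\le V^*(s)-V_\omega(s)\le H\Delta(\omega)/\xi_{\min}\le c_{\min}/2.$$
As $Q_\omega\le Q^*$, it follows that $-A_\omega(s,a)\ge c(s,a)/2$ whenever $a\ne a^*(s)$.

Let $u$ have entry $1$ at each agent's logit for its component of $a^*(s)$, for every $s$, and entry $0$ elsewhere. Then $\|u\|=\sqrt{M|\mathcal S|}$. Let $f(s,a)$ be the number of agents whose action differs from their component of $a^*(s)$. For softmax policies, $\psi_\omega(a|s)^\top u$ equals $-f(s,a)$ plus a function of $s$. Since $A_\omega$ has mean zero in each state,
$$\nabla J(\omega)^\top u=\mathbb E_{\nu_\omega}[-A_\omega f]\ge\tfrac12\mathbb E_{\nu_\omega}c=\tfrac12\Delta(\omega).$$
Dividing by $\|u\|$ proves the claim. ∎

**Proof of Proposition 2.** The states are $0$ and $1$, and every agent receives the reward $s'$. Only agent 1 has a choice. It plays $a\in\{\pm1\}$ with probability $\pi_\omega(a)=1/(1+e^{-a\omega})$, starting from $\omega_0=0$. In problem $\iota\in\{\pm1\}$, let $\mathcal P(1|s,a)=\frac12+4\iota\epsilon a$. The optimal policy $\pi^*$ always plays $\iota$.

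With $w=\pi_\omega(\iota)$, direct calculation gives
$$\Delta=8\epsilon(1-w),\quad A_\omega=8\iota\epsilon\,\psi_\omega,\quad F=w(1-w),\quad|\nabla J|=w\Delta,\quad\mathbb E_{\nu_\omega}\Big[\Big(\frac{d\nu_{\pi^*}}{d\nu_\omega}\Big)^2\Big]=\frac1w.$$
Thus $\Omega_\epsilon=\{\frac12\le w<\frac{15}{16}\}$, and the assumptions hold with the stated constants.

Suppose that an algorithm has $\mathbb E\Delta\le\epsilon$ on both problems. An action drawn from its output policy then equals $\iota$ with probability at least $7/8$. By the data processing inequality, the relative entropy between the laws of its observations in the two problems is at least $\frac34\ln7$.

One sample reveals at most two draws from $\mathcal P$, one for the reward and one for the next state. Each draw contributes relative entropy at most $(8\epsilon)^2/(3/16)<342\epsilon^2$. By the chain rule, the expected number of samples is at least
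$$\frac{\frac34\ln7}{684\,\epsilon^2}>\frac1{500\,\epsilon^2}.\qquad∎$$
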